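\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round, comma]{natbib}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\bsx}{\boldsymbol x}
\newcommand{\bsy}{\boldsymbol y}
\newcommand{\bsX}{\boldsymbol X}
\newcommand{\bsY}{\boldsymbol Y}
\newcommand{\Fp}{F^{\perp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp bounds relative to independence for the multivariate Gini mean difference and the energy score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For given marginals, independence maximizes Shannon entropy. It does not maximize the multivariate Gini mean difference, which plays the role of entropy for the energy score. We ask by how much it can fail to do so. In every dimension and for all marginals, no copula raises the Gini mean difference above its value under independence by more than a factor $K_1\approx1.122$, and this constant is best possible. It is the largest ratio of a binomial moment to a Poisson moment. We find the sharp constant for every exponent $\beta\in(0,2)$ of the distance, and deduce that a forecast with independent components is nearly minimax for the energy score when the copula is unknown.
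\end{abstract}
\textbf{Keywords}: dependence uncertainty bounds, Gini mean difference, energy score, correlation gap, decoupling.

\section{Introduction}

The expected Euclidean distance between two independent copies of a random vector is a basic measure of multivariate spread. It is the multivariate Gini mean difference of \citet{KM97}, it enters the energy distance surveyed by \citet{SR17}, and half of it is the expected energy score of a perfect forecast, see \citet{GR07}.

The response of these quantities to dependence matters in forecast verification. \citet{PT13} found it to be weak for normal distributions. \citet{BM20} studied the question through \emph{dependence uncertainty bounds}, that is, by fixing the marginals and optimizing over the copula. For general marginals they bounded the Gini mean difference from above by Jensen's inequality. For uniform marginals in dimensions two and three they showed that a spherically symmetric copula is the maximizer, with values $\pi/6$ and $2/3$. Exact solutions of such quadratic problems are rare. \citet{WZ25} give some for other costs.

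The two values of Bernard and M\"uller exceed those of the independence copula by less than one percent. In this paper we ask whether this is a feature of the uniform distribution or a general phenomenon. \emph{By what factor can dependence increase the Gini mean difference over its value under independence, if the dimension and the marginals are arbitrary?}

For linear functionals of a distribution, such a factor is known as a correlation gap. \citet{ADSY12} bounded it by $e/(e-1)$ for monotone submodular functions. The closest earlier result that we know is the sharp decoupling inequality of \citet{MS18} for sums of nonnegative random variables, which continues work of \citet{dlP90}; see \citet{dlPYA25} for recent developments. Applied to the squared differences of the components, it bounds our factor by about $1.293$. This argument treats the differences as arbitrary random variables, although they come from two independent copies of one vector.

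We use this additional structure and show that the exact answer is
$$
K_1=\max_{0<q\le1}\frac{\E\sqrt{B_q}}{\E\sqrt{N_{2q}}}\approx1.122,
$$
where $B_q$ is binomial with parameters $2$ and $q$, and $N_{2q}$ is Poisson with mean $2q$. Thus the value under independence always determines the upper dependence uncertainty bound to within about twelve percent. The constant is approached by indicators of many mutually exclusive rare events whose union has probability about $0.8$.

Section \ref{S1} fixes notation and formulates the problem. Section \ref{S2} contains the bounds for the Gini mean difference, including the main result, Theorem \ref{main}. Section \ref{S3} treats the energy score, and Section \ref{S4} lists some remaining questions.

\section{Expected distances and the energy score}\label{S1}

Fix $\beta\in(0,2)$ and put $a=\beta/2$. We identify distributions with their distribution functions and assume that they have finite moments of order $\beta$. A tilde denotes an independent copy, and $x_+=\max\{x,0\}$.

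\begin{definition}
For independent random vectors $\bsX\sim F$ and $\bsY\sim G$ in $\R^d$ let
$$
S_\beta(F,G)=\E\|\bsX-\bsY\|_2^\beta,\qquad
ES_\beta(F,G)=S_\beta(F,G)-\tfrac12S_\beta(F,F).
$$
We call $S_\beta(F,F)$ the (generalized) \emph{Gini mean difference} of $F$, and $ES_\beta(F,G)$ the \emph{expected energy score} of the forecast $F$ when the observation has distribution $G$.
\end{definition}

The energy score is proper, that is, $ES_\beta(G,G)\le ES_\beta(F,G)$ for all $F$ and $G$ \citep{GR07}. We will analyze $S_\beta$ through Gaussian kernels. For $t\ge0$ put
$$
L_t(F,G)=\E e^{-t\|\bsX-\bsY\|_2^2},\qquad r_F(t)=\sqrt{L_t(F,F)}.
$$
The function $r_F$ is the square root of a Laplace transform. It is therefore positive, continuous, nonincreasing and log-convex, with $r_F(0)=1$. Moreover, $L_t(F,G)$ is the inner product of the characteristic functions of $F$ and $G$ with respect to the normal distribution $N(0,2tI)$, so that
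\begin{equation}\label{CS}
L_t(F,G)\le r_F(t)\,r_G(t).
\end{equation}
The measure $\omega(dt)=a\,t^{-1-a}dt/\Gamma(1-a)$ on $(0,\infty)$ satisfies
\begin{equation}\label{power}
s^a=\int(1-e^{-ts})\,\omega(dt),\qquad s\ge0,
\end{equation}
and hence
\begin{equation}\label{mixture}
S_\beta(F,G)=\int\bigl(1-L_t(F,G)\bigr)\,\omega(dt).
\end{equation}

\subsection{Bounds relative to independence}

Let $\FF=\FF(F_1,\ldots,F_d)$ be the Fr\'echet class of distributions with marginals $F_1,\ldots,F_d$, not all of them degenerate. Let $\Fp\in\FF$ be the member with independent components. We look for bounds on
\begin{equation}\label{ratio}
\frac{S_\beta(F,F)}{S_\beta(\Fp,\Fp)},\qquad F\in\FF,
\end{equation}
that hold for all marginals. Since $r_{\Fp}=\prod_i r_{F_i}$, formula \eqref{mixture} gives the denominator directly in terms of the marginals.

\begin{example}
Take standard uniform marginals and $\beta=1$. The denominator in \eqref{ratio} is the mean distance between two random points of the unit cube. It is about $0.5214$ for $d=2$ and $0.6617$ for $d=3$ \citep{R78}. By \citet{BM20} the largest numerators are $\pi/6$ and $2/3$. The largest ratios are therefore about $1.004$ and $1.007$.
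\end{example}

Rare events give larger ratios. As in the introduction, $B_q$ is binomial with parameters $2$ and $q$, and $N_\mu$ is Poisson with mean $\mu$.

\begin{example}\label{rare}
Let $0<q\le1$. Let $\bsX\sim F$ equal each of the $d$ standard unit vectors with probability $q/d$, and the origin with probability $1-q$. Then $\|\bsX-\tilde\bsX\|_2^2$ counts how many of the two vectors are nonzero, unless both equal the same unit vector. Thus
$$
S_\beta(F,F)=\E B_q^a-2^aq^2/d.
$$
Under $\Fp$ the squared distance is binomial with parameters $d$ and $2(q/d)(1-q/d)$. As $d\to\infty$ it converges in distribution to $N_{2q}$. Its mean stays bounded, so its moment of order $a<1$ converges as well. Hence the ratio \eqref{ratio} tends to $\E B_q^a/\E N_{2q}^a$.
\end{example}

\begin{definition}
For $\beta=2a\in(0,2)$ let
\begin{equation}\label{K}
K_\beta=\max_{0<q\le1}\frac{\E B_q^a}{\E N_{2q}^a}
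=\max_{0<q\le1}\frac{1-(1-2^{a-1})q}{\E(1+N_{2q})^{a-1}}.
\end{equation}
\end{definition}

The second fraction arises from the first by cancelling $2q$. At $q=0$ it has value $1$ and derivative $1-2^{a-1}>0$, so the maximum is attained and $K_\beta>1$. Its numerator is affine and its denominator is convex in $q$. It is therefore unimodal and easy to maximize numerically.

\section{Bounds for $S_\beta$ relative to independence}\label{S2}

\subsection{Lower bound on $S_\beta(F,F)$}

The lower bound is elementary, and we record it for comparison. It shows that dependence can make the ratio \eqref{ratio} arbitrarily small in high dimension.

\begin{proposition}\label{lower}
For all $F\in\FF$ we have $S_\beta(F,F)\ge d^{a-1}S_\beta(\Fp,\Fp)$. No larger constant is valid for all marginals.
\end{proposition}

\begin{proof}
We have $d^{a-1}\sum_i|x_i|^\beta\le\|\bsx\|_2^\beta\le\sum_i|x_i|^\beta$. Apply the first inequality to $\bsX-\tilde\bsX$ under $F$ and the second under $\Fp$. For sharpness take identical Bernoulli marginals with $P(X_i\ne\tilde X_i)=\varepsilon\to0$. The comonotone distribution has Gini mean difference $d^a\varepsilon$, whereas $S_\beta(\Fp,\Fp)=d\varepsilon+O(\varepsilon^2)$.
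\end{proof}

\subsection{A bound for the Gaussian kernel}

The first step towards the upper bound is that $r_F$ obeys the lower Fr\'echet bound, as if it were the probability of an intersection of events.

\begin{proposition}\label{frechet}
For all $F\in\FF$ and $t\ge0$,
$$
r_F(t)\ \ge\ \frac{L_t(F,\Fp)}{r_{\Fp}(t)}\ \ge\ \Bigl(1-\sum_{i=1}^d\bigl(1-r_{F_i}(t)\bigr)\Bigr)_+.
$$
\end{proposition}

\begin{proof}
The first inequality is \eqref{CS}. Put $h_i(x)=L_t(\delta_x,F_i)/r_{F_i}(t)$, where $\delta_x$ is the point mass at $x$. Then $0\le h_i\le1$ by \eqref{CS}, and $\E h_i(X_i)=r_{F_i}(t)$. The Gaussian kernel factorizes over the coordinates, so for $\bsX\sim F$
$$
\frac{L_t(F,\Fp)}{r_{\Fp}(t)}=\E\prod_{i=1}^dh_i(X_i)\ge1-\sum_{i=1}^d\E\bigl(1-h_i(X_i)\bigr).
$$
The left side is also nonnegative.
\end{proof}

\begin{remark}\label{pointwise}
Write $r_{\Fp}(t)=e^{-y}$. Since $1-r\le-\log r$, the proposition gives
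\begin{equation}\label{y-bounds}
L_t(F,F)\ge(1-y)_+^2,\qquad L_t(F,\Fp)\ge e^{-y}(1-y)_+.
\end{equation}
It follows that $1-L_t(F,F)\le K_0\,(1-L_t(\Fp,\Fp))$, where
$$
K_0=\max_{0<q\le1}\frac{2q-q^2}{1-e^{-2q}}\approx1.208.
$$
By \eqref{mixture}, the ratio \eqref{ratio} is at most $K_0$. For a single $t>0$ this constant is sharp, as one sees by multiplying the vector in Example \ref{rare} by a large number. To reach $K_\beta$ we must therefore relate different values of $t$ to each other.
\end{remark}

\subsection{Bounds for a single marginal}

Let $\BB$ be the class of Bernstein functions of the form
\begin{equation}\label{bernstein}
v(t)=\int(1-e^{-ts})\,\nu(ds),\qquad t\ge0,
\end{equation}
where $\nu$ is a finite measure, possibly zero, with compact support in $(0,\infty)$. This class is closed under addition. We show that a member of $\BB$ fits between the two sides of the estimate $1-r_{F_i}\le-\log r_{F_i}$ used in Remark \ref{pointwise}. We need the following result of \citet{AY95}, whose case $k=2$ is known as the 123 theorem, and an elementary inequality.

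\begin{theorem}[Alon and Yuster]\label{AY}
For a real random variable $X$, a number $c>0$ and an integer $k\ge2$,
$$
P(|X-\tilde X|\le kc)\le(2k-1)\,P(|X-\tilde X|\le c).
$$
\end{theorem}

\begin{lemma}\label{series}
For $0\le p\le4/5$ and $0\le z<1$,
$$
\frac{(1-p)z}{\sqrt{1-pz}}\le1-(1-z)^{1-p}.
$$
\end{lemma}

\begin{proof}
By the binomial series the two sides equal $(1-p)z\sum_nb_nz^n$ and $(1-p)z\sum_nc_nz^n$, where $b_0=c_0=1$ and
$$
b_{n+1}=\frac{p(n+\frac12)}{n+1}\,b_n,\qquad c_{n+1}=\frac{n+p}{n+2}\,c_n.
$$
For $p\le4/5$ and every integer $n\ge0$,
$$
(n+p)(n+1)-p(n+\tfrac12)(n+2)=n\bigl(n+1-p(n+\tfrac32)\bigr)\ge0.
$$
Hence $0\le b_n\le c_n$ by induction.
\end{proof}

The measure $\nu$ in the next proof is built from the jump sizes and jump rates of the martingale of \citet{DG78} with terminal value $(X-\tilde X)^2$. No martingale theory is needed to follow the argument.

\begin{lemma}\label{sandwich}
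For every distribution $H$ on $\R$ with finite support there is $v\in\BB$ such that
$$
1-v(t)\le r_H(t)\le e^{-v(t)}\qquad\text{for all }t\ge0.
$$
\end{lemma}

\begin{proof}
Let $X\sim H$, let $T=(X-\tilde X)^2$, and let $Q(w)=\inf\{x:P(T\le x)\ge w\}$ for $0<w\le1$. This is a nondecreasing step function. It vanishes near $0$ because $P(T=0)>0$. Put
$$
\bar Q(w)=\frac1w\int_0^wQ(s)\,ds,\qquad J=Q-\bar Q,\qquad
v(t)=\int_0^1\bigl(1-e^{-tJ(w)}\bigr)\frac{dw}{2w}.
$$
If $Q(w)>0$, Theorem \ref{AY} gives $w\le P(T\le Q(w))\le3P(T\le Q(w)/4)$. Hence $Q(w/3)\le Q(w)/4$, and for all $w$
\begin{equation}\label{threequarters}
\bar Q(w)\le\tfrac13Q(w/3)+\tfrac23Q(w)\le\tfrac34Q(w).
\end{equation}
In particular $Q/4\le J\le Q$, so $v\in\BB$.

Fix $t>0$ and let $\ell(w)=w^{-1}\int_0^we^{-tQ(s)}ds$. This function is positive, continuous and piecewise smooth. It equals $1$ near $0$, and $\ell(1)=r_H(t)^2$. Outside a finite set it satisfies $-w\ell'=\ell-e^{-tQ}$. We claim that there
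\begin{equation}\label{differential}
-2w\bigl(\sqrt\ell\,\bigr)'\ \le\ 1-e^{-tJ}\ \le\ -w(\log\ell)'.
\end{equation}
Where $Q(w)=0$, all three terms vanish. So let $Q(w)>0$. Jensen's inequality gives $\ell\ge e^{-t\bar Q}$, and therefore
$$
-w(\log\ell)'=1-\frac{e^{-tQ}}{\ell}\ge1-e^{-tJ}.
$$
For the other inequality put $p=\bar Q(w)/Q(w)$ and $z=1-e^{-tQ(w)}$. On $[0,Q(w)]$ the convex function $x\mapsto e^{-tx}$ lies below its chord, so $\ell\le1-pz$. By \eqref{threequarters} we may apply Lemma \ref{series}, and we obtain
$$
-2w\bigl(\sqrt\ell\,\bigr)'=\sqrt\ell-\frac{1-z}{\sqrt\ell}
\le\frac{(1-p)z}{\sqrt{1-pz}}\le1-(1-z)^{1-p}=1-e^{-tJ}.
$$
Here the first inequality holds because the expression before it increases with $\ell$. This proves \eqref{differential}. Integrating it against $dw/(2w)$ over $(0,1)$ yields $1-r_H(t)\le v(t)\le-\log r_H(t)$.
\end{proof}

\subsection{Sharp upper bound on $S_\beta(F,F)$}

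The simplest members of $\BB$ are
$$
g_{q,\lambda}(t)=q(1-e^{-\lambda t}),\qquad q\ge0,\ \lambda>0.
$$
For $q\le1$ they describe the limit in Example \ref{rare}, since
\begin{equation}\label{laplace}
(1-g_{q,\lambda}(t))^2=\E e^{-t\lambda B_q},\qquad e^{-2g_{q,\lambda}(t)}=\E e^{-t\lambda N_{2q}}.
\end{equation}
We reduce the general case to these functions by counting sign changes, in the manner of the theory of Chebyshev systems \citep{KS66}.

\begin{lemma}\label{interpolation}
Let $v\in\BB$ be nonzero and let $0<t_1<t_2$. There are $q,\lambda>0$ such that $g=g_{q,\lambda}$ agrees with $v$ at $t_1$ and $t_2$, with $v\le g$ on $[t_1,t_2]$ and $v\ge g$ elsewhere.
\end{lemma}

\begin{proof}
By \eqref{bernstein}, $v(t_2)/v(t_1)$ is a weighted mean of the continuous function $s\mapsto(1-e^{-t_2s})/(1-e^{-t_1s})$. It is therefore the value of this function at some $\lambda>0$. Choose $q$ such that $g(t_1)=v(t_1)$. Then $v-g$ vanishes at $0$, $t_1$ and $t_2$. If $\nu$ is concentrated at $\lambda$, then $v=g$. Otherwise
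$$
e^{\lambda t}(v-g)'(t)=\int se^{(\lambda-s)t}\,\nu(ds)-q\lambda
$$
is strictly convex in $t$. By Rolle's theorem it has one zero in $(0,t_1)$ and one in $(t_1,t_2)$. It is negative between these zeros and positive outside. So $v-g$ increases, then decreases, and then increases again, which gives the stated signs.
\end{proof}

The interpolant may have $q>1$, and then it corresponds to no binomial distribution. The next lemma removes this case. It will be applied with $u=1-r_F$.

\begin{lemma}\label{levels}
Let $v\in\BB$. Let $u:[0,\infty)\to[0,1)$ be continuous and nondecreasing, with $u\le v$ and $1-u$ log-convex. Let $0<y_1<y_2<1$. Then there is $g=g_{q,\lambda}$ with $0\le q\le1$ such that
\begin{enumerate}
\item[(i)] $\{g>y\}\subseteq\{v>y\}$ for $0<y<y_1$,
\item[(ii)] $\{u>y\}\subseteq\{g>y\}$ for $y_1<y<y_2$,
\item[(iii)] $\{g>y\}\subseteq\{v>y\}$ for $y>y_2$.
\end{enumerate}
\end{lemma}

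\begin{proof}
If $u\le y_1$ everywhere, take $g=0$. Otherwise $v$ is strictly increasing, and there are $0<t_1\le\tau$ with $v(t_1)=u(\tau)=y_1$. We will use the following property of a log-convex function $f$ with $f(0)=1$. For any $s>0$,
\begin{equation}\label{logconvex}
f(t)\le f(s)^{t/s}\ \text{ for }t\le s,\qquad f(t)\ge f(s)^{t/s}\ \text{ for }t\ge s.
\end{equation}
For a log-concave function both inequalities are reversed.

Suppose first that $q:=v(\infty)\le y_2$. Choose $\lambda$ such that $g=g_{q,\lambda}$ has $g(t_1)=y_1$. The Laplace transform $1-v/q$ is log-convex, so \eqref{logconvex} gives $v\ge g$ on $[0,t_1]$ and $v\le g$ on $[t_1,\infty)$. Together with $u\le v$ this proves (i) and (ii). In (iii) the set on the left is empty.

Suppose next that $v(t_2)=y_2$ for some $t_2>t_1$. Let $g_0=g_{q_0,\lambda_0}$ be the interpolant of Lemma \ref{interpolation}. Since $v$ and $g_0$ are increasing and $u\le v$, the function $g_0$ satisfies (i), (ii) and (iii). If $q_0\le1$ we are done.

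If $q_0>1$, take instead $g(t)=1-(1-y_1)^{t/\tau}$, which has $q=1$. Applying \eqref{logconvex} to $1-u$ gives $g\le u\le v$ on $[0,\tau]$ and $u\le g$ on $[\tau,\infty)$. This proves (i) and (ii). The function $1-g_0(t)=q_0e^{-\lambda_0t}-(q_0-1)$ is log-concave on the interval where it is positive, because its logarithmic derivative
$$
-\lambda_0\Bigl(1+\frac{q_0-1}{1-g_0(t)}\Bigr)
$$
decreases there. Consequently, for all $t\ge t_1$,
$$
1-g_0(t)\le(1-y_1)^{t/t_1}\le(1-y_1)^{t/\tau}=1-g(t).
$$
If $g(t)>y>y_2$, then $t>\tau\ge t_1$ and hence $g_0(t)>y$. So (iii) for $g$ follows from (iii) for $g_0$.
\end{proof}

We can now show that Example \ref{rare} is the worst case.

\begin{theorem}\label{main}
Let $\beta\in(0,2)$. For every dimension $d$, all marginals $F_1,\ldots,F_d$ and all $F\in\FF$,
$$
S_\beta(F,F)\le K_\beta\,S_\beta(\Fp,\Fp).
$$
The statement is false for every smaller constant.
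\end{theorem}

\begin{proof}
The second assertion follows from Example \ref{rare}. For the first we may assume that $F$ has finite support. Indeed, round every component towards zero to a multiple of $1/n$ in $[-n,n]$. This preserves independence, and both sides converge as $n\to\infty$ by dominated convergence.

Choose $v_i\in\BB$ for $F_i$ as in Lemma \ref{sandwich}. Put $v=v_1+\cdots+v_d$ and $u=1-r_F$. That lemma and Proposition \ref{frechet} give
$$
u\le v,\qquad r_{\Fp}\le e^{-v}.
$$
For a function $f$ on $(0,\infty)$ write $m_f(y)=\omega(\{f>y\})$. By \eqref{mixture} and Tonelli's theorem,
\begin{align}
S_\beta(F,F)&=\int\bigl(1-(1-u)^2\bigr)\,d\omega=\int_0^\infty2(1-y)_+\,m_u(y)\,dy,\label{layer1}\\
S_\beta(\Fp,\Fp)&\ge\int(1-e^{-2v})\,d\omega=\int_0^\infty2e^{-2y}\,m_v(y)\,dy.\label{layer2}
\end{align}
In particular these integrals are finite. Define
$$
\psi(y)=2(1-y)_+-2K_\beta e^{-2y},\qquad y\ge0.
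$$
For $g=g_{q,\lambda}$ with $0\le q\le1$, the same computation together with \eqref{power}, \eqref{laplace} and \eqref{K} shows that
\begin{equation}\label{extremal}
\int_0^\infty\psi(y)\,m_g(y)\,dy=\lambda^a\bigl(\E B_q^a-K_\beta\E N_{2q}^a\bigr)\le0.
\end{equation}

Since $K_\beta>1$, the function $\psi$ is negative near $0$. It is positive somewhere, because equality holds in \eqref{extremal} for a maximizing $q$. Moreover, $\psi(y)>0$ holds exactly when $y<1$ and the concave function $\log(1-y)+2y$ exceeds $\log K_\beta$. Thus $\{\psi>0\}=(y_1,y_2)$ with $0<y_1<y_2<1$.

Take $g$ from Lemma \ref{levels} for these two levels, and put
$$
D(y)=2(1-y)_+\,m_u(y)-2K_\beta e^{-2y}\,m_v(y).
$$
As $m_u\le m_v$, we have both $D\le\psi m_u$ and $D\le\psi m_v$. On $(y_1,y_2)$ we have $\psi>0$ and $m_u\le m_g$. Outside $[y_1,y_2]$ we have $\psi\le0$ and $m_v\ge m_g$. Hence $D\le\psi m_g$ almost everywhere. By \eqref{layer1}, \eqref{layer2} and \eqref{extremal},
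\[
S_\beta(F,F)-K_\beta S_\beta(\Fp,\Fp)\le\int_0^\infty D(y)\,dy\le\int_0^\infty\psi(y)\,m_g(y)\,dy\le0.\qedhere
\]
\end{proof}

The constant remains sharp among distributions with smooth densities. To see this, add independent $N(0,\varepsilon I)$ noise to the vector in Example \ref{rare} and let $\varepsilon\to0$.

\begin{remark}
\citet{MS18} prove the following. If $T_1,\ldots,T_d$ are nonnegative, and $T_1^\perp,\ldots,T_d^\perp$ are independent with the same marginals, then $\E\phi(\sum_iT_i^\perp)\ge\E\phi(N_1\sum_iT_i)$ for concave $\phi$, where $N_1$ is independent of the $T_i$. With $T_i=(X_i-\tilde X_i)^2$ and $\phi(s)=s^a$ this bounds \eqref{ratio} by $1/\E N_1^a$. Rounded values of the two constants are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $\beta\to0$ & $\beta=0.5$ & $\beta=1$ & $\beta=1.5$\\ \hline
decoupling constant $1/\E N_1^a$ & 1.582 & 1.440 & 1.293 & 1.146\\
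sharp constant $K_\beta$ & 1.208 & 1.169 & 1.122 & 1.066
\end{tabular}
\end{center}
The Jensen bound $(2\sum_i\operatorname{var}X_i)^a$ of \citet{BM20} is better than Theorem \ref{main} for some marginals, for instance for uniform ones with $\beta=1$ and $d\ge2$. However, it is not within any fixed factor of the truth. For Bernoulli marginals with parameter $\varepsilon\to0$ and fixed $d$ it has order $\varepsilon^a$, whereas $S_\beta(F,F)$ has order $\varepsilon$.
\end{remark}

The next example shows that the two samples must share their copula.

\begin{example}
Let $d=2$ with both marginals uniform on $\{0,1\}$. Let $F^+$ and $F^-$ be the comonotone and the countermonotone distribution. Then $S_1(F^+,F^-)=1$ and $S_1(\Fp,\Fp)=(2+\sqrt2)/4$. The ratio is $4-2\sqrt2\approx1.172$, which exceeds $K_1$.
\end{example}

\begin{remark}
Theorem \ref{main} also holds for the norm $\|\cdot\|_\gamma$ with $1\le\gamma\le2$ and $0<\beta<\gamma$, and the sharp constant is then $K_{2\beta/\gamma}$. Take $a=\beta/\gamma$ and use the kernel $\exp(-t\|\bsx-\bsy\|_\gamma^\gamma)$, which is again positive definite and factorizes over the coordinates. In Lemma \ref{sandwich} take $T=|X-\tilde X|^\gamma$. The only step that changes is \eqref{threequarters}. Theorem \ref{AY} with $k=2$ and $k=3$ gives $Q(w/3)\le Q(w)/2$ and $Q(w/5)\le Q(w)/3$. Therefore
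$$
\bar Q(w)\le\bigl(\tfrac15\cdot\tfrac13+\tfrac2{15}\cdot\tfrac12+\tfrac23\bigr)Q(w)=\tfrac45Q(w),
$$
which is still covered by Lemma \ref{series}.
\end{remark}

\section{Bounds for the energy score relative to independence}\label{S3}

Consider a forecaster who knows the marginals of the observation and nothing about its copula. The worst expected score of a forecast $F$ is then
$$
W_\beta(F)=\sup_{G\in\FF}ES_\beta(F,G).
$$

\subsection{Bounds on the minimax score}

By the duality between minimax forecasts and maximum entropy \citep{GD04}, the smallest value of $W_\beta$ is half the largest Gini mean difference. Theorem \ref{main} therefore compares it with the best expected score for components that are known to be independent.

\begin{corollary}\label{minimax}
In every dimension and for all marginals,
$$
ES_\beta(\Fp,\Fp)\le\min_FW_\beta(F)\le K_\beta\,ES_\beta(\Fp,\Fp),
$$
and $K_\beta$ is best possible. The minimum may be taken over $\FF$ or over all forecasts.
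\end{corollary}

\begin{proof}
The class $\FF$ is convex and weakly compact. The map $G\mapsto S_\beta(G,G)$ is continuous on it, since fixed marginals give uniform integrability. Let $F^*$ be a maximizer. Differentiating along $(1-\varepsilon)F^*+\varepsilon G$ at $\varepsilon=0$ shows that $S_\beta(F^*,G)\le S_\beta(F^*,F^*)$ for all $G\in\FF$. Hence $W_\beta(F^*)=\frac12S_\beta(F^*,F^*)$. By propriety, every forecast $F$ has $W_\beta(F)\ge ES_\beta(F,F^*)\ge\frac12S_\beta(F^*,F^*)$. So the minimum equals $\frac12S_\beta(F^*,F^*)$, and Theorem \ref{main} applies.
\end{proof}

\subsection{Bounds on $ES_\beta(\Fp,G)$}

The minimax forecast $F^*$ is rarely known explicitly. The forecast $\Fp$ is a simple substitute, and it loses at most a universal factor.

\begin{theorem}\label{coth}
For all $\beta\in(0,2)$, in every dimension and for all marginals,
$$
W_\beta(\Fp)\le\frac{e^2+1}{e^2-1}\,ES_\beta(\Fp,\Fp)\le\frac{e^2+1}{e^2-1}\,\min_FW_\beta(F).
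$$
In the first inequality, $(e^2+1)/(e^2-1)\approx1.313$ is the smallest constant that is valid for all $\beta$ simultaneously.
\end{theorem}

\begin{proof}
Put $c=1/(1-e^{-2})$. We claim that
$$
1-e^{-y}(1-y)_+\le c\,(1-e^{-2y}),\qquad y\ge0.
$$
This is clear for $y\ge1$. On $[0,1]$ the left side minus the right side vanishes at both endpoints and has derivative $e^{-2y}(e^y(2-y)-2c)$. Since $e^y(2-y)$ increases on $[0,1]$, this difference first decreases and then increases, which proves the claim.

By \eqref{y-bounds} and \eqref{mixture} it follows that $S_\beta(\Fp,G)\le c\,S_\beta(\Fp,\Fp)$ for all $G\in\FF$. Hence $ES_\beta(\Fp,G)\le(2c-1)ES_\beta(\Fp,\Fp)$, which is the first inequality. The second follows from Corollary \ref{minimax}.

Finally let $G$ be the distribution of Example \ref{rare} with $q=1$. As $d\to\infty$, the squared distance between independent samples of $\Fp$ and $G$ converges in distribution to $1+N_1$, with bounded mean. Therefore
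\begin{equation}\label{candidate}
\frac{ES_\beta(\Fp,G)}{ES_\beta(\Fp,\Fp)}\longrightarrow\frac{2\,\E(1+N_1)^a}{\E N_2^a}-1.
\end{equation}
The right side tends to $2c-1$ as $a\to0$.
\end{proof}

\section{Conclusions}\label{S4}

For the ordinary multivariate Gini mean difference we have obtained
$$
\frac1{\sqrt d}\le\frac{S_1(F,F)}{S_1(\Fp,\Fp)}\le K_1\approx1.122.
$$
The lower bound is sharp in each dimension, and the upper bound is sharp over all dimensions. The insensitivity to the copula discussed by \citet{PT13} and \citet{BM20} thus holds for arbitrary marginals in one direction only. Dependence can reduce the spread by an unbounded factor, but it can increase it by no more than about twelve percent.

Two questions are not settled here. We do not know the best upper constant for a fixed dimension, even for $d=2$. We also do not know the best constant in the first inequality of Theorem \ref{coth} for a fixed exponent. For $\beta=1$ it lies between the limit \eqref{candidate}, which is about $1.16$, and $(e^2+1)/(e^2-1)$.

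\end{document}
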